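# The basin of attraction of direct homography observers on random power-law scenes

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct homography observers are known to converge locally, but the stability proof gives no size for the basin of attraction. This paper bounds the basin for continuous-time gradient-like observers on $\mathbf{SL}(3)$ with known velocity and noise-free images. The scene is a random multiscale texture, Gaussian or Poisson, with power spectrum $1/f^\alpha$, and the results hold with high probability at large resolution $N$. For $1<\alpha<2$, the entire basin lies between two balls of radius $N^{1/(3-\alpha)+o(1)}$ pixels. Outside the larger ball no initial error converges, for any gain of bounded condition number. For $\alpha=2$, the largest ball about the identity contained in the basin has radius of order $N/\log N$ pixels. For $2<\alpha<3$, the basin contains a ball whose radius is a fixed fraction of the image width.

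## 1 Introduction

Two views of a plane are linked by a homography [1], and many tracking and servoing tasks require it to be estimated along a video sequence. Direct methods do this by descending the squared intensity difference between a reference image and a warped image [2, 3].

Nonlinear observers on $\mathbf{SL}(3)$ add velocity measurements to homography estimation [4]. Bouazza, van Goor, Mahony and Hamel [5] constructed such an observer from the intensity difference and proved local asymptotic stability. Their argument uses the Hessian of the cost at the true homography. It does not say whether the initial error may be one pixel or a tenth of the image.

Quantitative answers have mostly been sufficient conditions. Lucas and Kanade [2] noted that a sinusoid can be aligned from half a wavelength away. Lefébure and Cohen [6] proved convergence of a coarse-to-fine scheme. Closest to the present work, Vural and Frossard [7] bounded from within the region of translations on which the cost increases along rays. An outer bound is harder. The existence of false minima does not provide one, because trajectories in eight dimensions can pass between them.

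This paper treats the question for scenes with a power spectrum $1/f^\alpha$. Natural images have $\alpha$ close to $2$ [8], and Ruderman and Bialek [9] measured $\alpha\approx1.8$. We use a random wavelet model in the spirit of Mumford and Gidas [10]. The results cover the observer of [5] and its variants with a variable, well-conditioned gain, which we call gradient-like, borrowing a term from [11].

The main result, Theorem 2, is an outer bound for $1<\alpha<2$. With probability tending to one, no trajectory converges from beyond $N^{1/(3-\alpha)+\delta}$ pixels, for any fixed $\delta>0$. The proof shows that, along every curve leading inwards, the integral of the gradient norm far exceeds the available decrease of the cost. Theorem 1 gives an inner bound for $1<\alpha<3$, with the same exponent when $\alpha<2$. Theorem 3 shows that this inner bound is sharp up to a constant for $1<\alpha\le2$. The underlying balance between a mean slope and a random force is familiar from pinning in disordered media [12].

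Section 2 describes the coordinates, the scene model and three quoted results. Section 3 contains the theorems and their proofs. Section 4 discusses their scope, and Section 5 concludes.

## 2 Preliminary material

### 2.1 Notation

The space $\mathfrak{sl}(3)\cong\mathbb R^8$ of traceless matrices carries the Frobenius inner product. The image window $\mathcal X\subset\mathbb R^2$ is a fixed compact rectangle. The spherical area element in image coordinates is $w(u)\,du$, with $w(u)=(1+|u|^2)^{-3/2}$.

For a random quantity $Q$, write $\tilde Q:=Q-\mathbb EQ$. Positive constants $c,C$ may change from line to line and never depend on the resolution $N$. "With high probability" means with probability tending to one as $N\to\infty$.

### 2.2 Homographies near the identity

Parametrise $E\in\mathbf{SL}(3)$ near $I_3$ by $A\in\mathfrak{sl}(3)$, with $E^{-1}$ proportional to $I_3+A$. Let $\mathcal B_r$ be the set of $E$ with $|A|\le r$. Writing $A(u,1)^\top=(b_A(u),a_A(u))\in\mathbb R^2\times\mathbb R$, the warp induced by $E^{-1}$ is

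$$\psi_A(u)=u+d_A(u),\qquad d_A=\frac{v_A}{1+a_A},\qquad v_A(u)=b_A(u)-a_A(u)u .$$

The map $A\mapsto v_A$ is linear and injective. We fix a small $r_0>0$ and work in $|A|\le4r_0$, where $\psi_A$ is $C^1$-close to the identity on a neighbourhood of $\mathcal X$.

**Lemma 1.** *For $0<\beta<1$, $\ \sup_{|B|=1}\int_{\mathcal X}|v_B|^{-\beta}du<\infty$. In particular, $\{u\in\mathcal X:|d_A(u)|\le s\}$ has area at most $C_\beta(s/|A|)^\beta$.*

*Proof.* By compactness, it suffices to find a uniform bound near each pair $(B_0,u_0)$. If $v_{B_0}(u_0)\ne0$, this is clear. If $Dv_{B_0}(u_0)\ne0$, one component of $v_B$ serves as a local coordinate, and $\beta<1$ gives the bound.

Otherwise, the quadratic part $-(q\cdot u)u$ of $v_B$ has $q\neq0$ for $B$ near $B_0$. In orthonormal coordinates $y$ with first axis along $q$, the second component of $v_B$ has the form

$$-|q|\,(y_1-a)\Big(y_2-b-\frac{e}{y_1-a}\Big).$$

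Integrating first in $y_2$ and then in $y_1$ gives a bound independent of $a,b,e$. The area bound follows from Markov's inequality. ∎

### 2.3 Power-law scenes

Let $\theta\ge0$ be a nonzero smooth radial function, nonincreasing in the radius and supported in the disc of radius $1/2$. Let $W$ be a white noise on $\mathbb R^2$ of unit variance. It may be Gaussian, or a compensated Poisson process with i.i.d. marks having moments of all orders.

The field $Y=\theta*W$ is smooth, centred and stationary. Its restrictions to sets more than $1$ apart are independent, and local suprema of its derivatives have moments of all orders. Its covariance $\kappa=\theta*\theta$ is radial and nonincreasing, with $\kappa''(0)<0$.

Fix $1<\alpha<3$ and put $h=(\alpha-2)/2$. Let $N$ be a power of two, and call $\varepsilon=1/N$ one *pixel*. The reference image is

$$\mathring I=\sum_{s\in\{1,\frac12,\dots,\varepsilon\}}I_s,\qquad I_s(u)=s^hY_s(u/s),\tag{1}$$

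where the $Y_s$ are independent copies of $Y$. Its spectral density $\sum_ss^\alpha|\hat\theta(s\omega)|^2$ is comparable to $|\omega|^{-\alpha}$ for $1\le|\omega|\le N$.

Its covariance $K(x)=\sum_ss^{2h}\kappa(x/s)$ satisfies, at small distances $x>0$,

$$c\,x(x+\varepsilon)^{\alpha-4}\le-K'(x)\le Cx^{\alpha-3},\qquad|K''(x)|\le Cx^{\alpha-4}.\tag{2}$$

For the lower bound, keep one layer with $s$ a large constant multiple of $x+\varepsilon$. For the upper bounds, sum over $s\ge x$.

### 2.4 Three quoted results

**(T1)** [13] If a random vector $S\in\mathbb R^d$ has characteristic function $\varphi$, then

$$\sup_y\mathbb P(|S-y|\le\rho)\le C_d\,\rho^d\int_{|t|\le1/\rho}|\varphi(t)|\,dt .$$

**(T2)** [14, Ch. 5] For $M\ge\eta$, the part of a $d$-dimensional semialgebraic set in a ball of radius $M$ is covered by $C(M/\eta)^d$ balls of radius $\eta$. The constant depends only on the ambient dimension and on the number and degrees of the defining polynomials.

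**(T3)** [15, Sec. 3] Let $G$ be a centred Gaussian element of a separable Banach space, $\mathcal A$ a symmetric Borel set, and $f$ an element of the Cameron–Martin space with norm $\|f\|$. Then $\mathbb P(G\in f+\mathcal A)\ge e^{-\|f\|^2/2}\,\mathbb P(G\in\mathcal A)$.

## 3 Observer analysis

For the kinematics $\dot H=HU$ with $U$ known, the observer of [5] is $\dot{\hat H}=\hat HU+\Delta\hat H$. Its error $E=\hat HH^{-1}$ obeys $\dot E=\Delta E$. The warped image is $I^e=\mathring I\circ\psi_A$, and the cost is

$$\mathcal F(A)=\frac12\int_{\mathcal X}\big(\mathring I(\psi_Au)-\mathring I(u)\big)^2w(u)\,du .$$

As computed in [5], $\dot{\mathcal F}=-\langle g,\Delta\rangle$, where

$$g=\int(I^e-\mathring I)\,\mathrm{grad}I^e(\mathbf x)\,\mathbf x^\top d\mathbf x\in\mathfrak{sl}(3)$$

and the integral is over the window on the sphere.

Fix $\mu\ge1$. An absolutely continuous trajectory $E(t)$, $t\ge0$, is *gradient-like* if, for some $k_\Delta>0$ and almost all $t$,

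$$\langle g,\Delta\rangle\ge k_\Delta|g|^2,\qquad|\Delta|\le\mu k_\Delta|g| .$$

The correction $\Delta=k_\Delta g$ of [5] is the case $\mu=1$. Any symmetric gain with eigenvalues in $[k_\Delta,\mu k_\Delta]$ is allowed, and it may depend on time, on the state and on the whole scene. In our coordinates $|g|$ is comparable to $|\nabla\mathcal F|$ and $|\Delta|$ to $|\dot A|$. Hence

$$-\dot{\mathcal F}\ge ck_\Delta|\nabla\mathcal F|^2,\qquad-\dot{\mathcal F}\ge\frac c\mu|\nabla\mathcal F|\,|\dot A| .\tag{3}$$

### 3.1 Mean and fluctuations of the cost

The mean cost is $m(A)=\int_{\mathcal X}(K(0)-K(|d_A|))\,w\,du$.

**Lemma 2.**

*(a) For $|B|=1$, $\ \partial_rm(rB)\ge c\,r(r+\varepsilon)^{\alpha-4}$.*

*(b) For $0<\eta\le1$, the oscillation of $m$ on $\{\eta r\le|A|\le r\}$ is at most $C_\eta r^{\alpha-2}$.*

*(c) Let $\alpha<2$ and $2-\alpha<\beta<1$. If $|A|,|A'|\ge r$ and $|A-A'|\le\ell$, then $|m(A)-m(A')|\le C_\beta r^{-\beta}\ell^{\alpha-2+\beta}$.*

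*Proof.* One has $\partial_r|d_{rB}|=|v_B|/(1+ra_B)^2$. Then (2) and $\int_{\mathcal X}|v_B|^2\ge c$ give (a).

For (b), let $B=A/|A|$ and $\max(0,2-\alpha)<\beta<1$. Integrating (2) gives

$$|K(|d_A|)-K(r)|\le C_\eta r^{\alpha-2}(1+|v_B|^{-\beta}),$$

and Lemma 1 applies.

For (c), layer $s$ contributes only where $|d_A|\le s$ or $|d_{A'}|\le s$. By Lemma 1 its contribution is at most $Cs^{2h}(s/r)^\beta\min(1,\ell/s)$. Sum over $s$, using $0<2h+\beta<1$. ∎

The cost is a linear combination, with coefficients of modulus at most one, of the terms

$$P(A)=\int_{\mathcal X}I_s(\chi u)\,I_{s'}(\chi'u)\,w\,du,\qquad s\le s',\quad\chi,\chi'\in\{\mathrm{id},\psi_A\}.$$

Call $P$ a *cross term* if $\chi\ne\chi'$ and a *self term* otherwise. Fix $\gamma$ with $\max(h,1/3)<\gamma<1/2$. Define the weights $[P]_0=s(ss')^h$ and, for $j=1,2$,

$$[P]_j=s^{1-j}(ss')^h\times\begin{cases}s/s'+s^\gamma&\text{for a cross term,}\\ s^\gamma&\text{for a self term.}\end{cases}$$

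For a partial sum $Q$ of the expansion, put $[Q]_j^2=\sum_s\big(\sum_P[P]_j\big)^2$. The inner sum runs over the terms of $Q$ whose finer scale is $s$.

**Lemma 3.** *Let $s_*$ be the finest scale in $Q$, and let $j\in\{0,1,2\}$. Then*

$$\mathbb E|\nabla^j\tilde Q(A)|^2\le C[Q]_j^2,\qquad\mathbb E\sup_A|\nabla^j\tilde Q(A)|\le C[Q]_j\sqrt{\log(2/s_*)} .$$

*Proof.* For a partial derivative $\partial$ in $A$, one has $\partial(f\circ\psi_A)=\xi_A\cdot\nabla_u(f\circ\psi_A)$ with a smooth vector field $\xi_A$. Integrate by parts in each self term, and in each cross term whose finer factor is warped.

Then $\partial P$ is an integral over $\mathcal X$ plus an integral over $\partial\mathcal X$. The integrands are products of $Y_s(\chi u/s)$ with $Y_{s'}$ or its derivatives at $\chi'u/s'$. Their coefficients are $O((ss')^h/s')$ in the interior integral of a cross term, and $O((ss')^h)$ otherwise. A second derivative costs a factor of at most $C/s$.

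Fix a partial derivative of order $j$. For each $s$, cut $\mathcal X$ into rectangles with sides comparable to $s$. Let $X_{s,i}(A)$ be the contribution of rectangle $i$, with its share of $\partial\mathcal X$, to the terms of finer scale $s$.

By Cauchy–Schwarz, $\sum_iX_{s,i}^2$ is at most $Cs^2$ times the integral of the squared interior integrand, plus $Cs$ times that of the squared boundary integrand. Bound the first by $L^4$ norms of the layers on a fixed neighbourhood of $\mathcal X$. Bound the second by suprema of the layers, whose moments grow more slowly than any power of $1/s$. This gives

$$\sum_iX_{s,i}(A)^2\le V_s,\qquad\sum_s\mathbb EV_s\le C[Q]_j^2,$$

with random variables $V_s$ that do not depend on $A$.

Let $\mathbb E_s$ denote expectation given the layers coarser than $s$, and put $X'_{s,i}=X_{s,i}-\mathbb E_sX_{s,i}$. Since $\mathbb E_sX_{s,i}$ is deterministic, the $X'_{s,i}$ sum to the chosen derivative of $\tilde Q$. Each uses layer $s$ only on one rectangle and its image under $\psi_A$. For fixed $A$, the rectangles can therefore be coloured with a bounded number of colours so that variables of one colour and scale are conditionally independent.

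As in [16], the inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives $\mathbb E\exp(\lambda X-\frac{\lambda^2}2(X^2+\mathbb EX^2))\le1$ for centred $X$. Let $T(A)$ be the sum of the $X'_{s,i}$ of one colour over all scales. Integrating out the layers from fine to coarse yields

$$\mathbb E\,e^{\lambda T(A)-\lambda^2V}\le1,\qquad V=\sum_s\big(V_s+\tfrac32\mathbb E_sV_s\big).$$

For a finite set $\mathcal N$, Jensen's inequality and optimisation in $\lambda$ now give

$$\mathbb E\max_{A\in\mathcal N}|T(A)|\le2\sqrt{\mathbb EV\,\log(2|\mathcal N|)} .$$

Sum over the colours, and take for $\mathcal N$ a net whose mesh is a large fixed power of $s_*/2$. The discretisation error is $O([Q]_j)$, because $\mathbb E\sup|\nabla^{j+1}Q|\le Cs_*^{-C}$ and $[Q]_j\ge s_*^2$. This proves the second bound. The first follows from orthogonality of the $X'_{s,i}$ within each colour. ∎

Define

$$\nu_N=\begin{cases}1,&2<\alpha<3,\\ \log N,&\alpha=2,\\ N^{2-\alpha}\sqrt{\log N},&1<\alpha<2,\end{cases}\qquad r_N=\nu_N^{-1/(3-\alpha)} .$$

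For fixed $s$, the weights $[P]_1$ sum to $O(s^{2h})$. Lemma 3 therefore gives

$$\mathbb E\sup|\nabla\tilde{\mathcal F}|\le C\nu_N,\qquad\mathbb E\sup|\nabla^2\tilde{\mathcal F}|\le C\varepsilon^{\alpha-3}\sqrt{\log N}.\tag{4}$$

For the first bound with $\alpha>2$, apply the lemma to each $s$ separately.

When $\alpha<2$, the weights $[P]_0$ sum to $O(s^{1+2h})$. Using $j=0$ for $s<\ell$ and $j=1$ for $s\ge\ell$, we obtain

$$\mathbb E\sup_{|A-A'|\le\ell}|\tilde{\mathcal F}(A)-\tilde{\mathcal F}(A')|\le C\ell^{\alpha-1}\sqrt{\log N},\qquad\varepsilon\le\ell\le1 .\tag{5}$$

### 3.2 Inner bound on the basin

**Theorem 1.** *Consider the scene (1) with $1<\alpha<3$. For each $\delta>0$ there is $c_\delta>0$ such that, for large $N$, the following holds with probability at least $1-\delta$. Every gradient-like trajectory starting in $\mathcal B_r$, with $r\le c_\delta r_N$, converges to $I_3$ and reaches $\mathcal B_{C\varepsilon}$ within time $Cr^{4-\alpha}/k_\Delta$.*

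*Proof.* Let $\varepsilon/\eta\le r\le r_0$. Integrate Lemma 2(a) along rays and apply Lemma 2(b) on the inner or the outer sphere. This gives

$$\min_{|A|=r}m-\max_{|A|\le\eta r}m\ge r^{\alpha-2}\Big(c\int_\eta^1x^{\alpha-3}dx-C\min(1,\eta^{\alpha-2})\Big).$$

Fix $\eta$ so small that the bracket is positive.

With probability at least $1-\delta$, both suprema in (4) are at most $2/\delta$ times their stated bounds. Put $\rho=c_1r_N$ with $c_1=c_1(\delta)$ small. For every $r\le\rho$, the quantity $\sup|\nabla\tilde{\mathcal F}|$ is then at most a small multiple of $r^{\alpha-3}$. Since $\tilde{\mathcal F}(0)=0$,

$$\min_{|A|=r}\mathcal F>\max_{|A|\le\eta r}\mathcal F,\qquad\varepsilon/\eta\le r\le\rho .\tag{6}$$

Moreover, $\partial_r\mathcal F(rB)\ge cr^{\alpha-3}$ for $\varepsilon\le r\le\rho$. For $r\le\varepsilon$, the Hessian bound and $\nabla\tilde{\mathcal F}(0)=0$ give $\partial_r\mathcal F(rB)\ge cr\varepsilon^{\alpha-4}$ for large $N$. Thus $\mathcal F$ increases along rays, which is the criterion used in [7], and $0$ is its only critical point in $\mathcal B_\rho$.

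By (6), a trajectory starting in $\mathcal B_{\eta\rho}$ stays in $\mathcal B_\rho$. If its cost had a positive limit, then $|\nabla\mathcal F|$ would be bounded below along it, contradicting (3). Hence $E\to I_3$.

Finally, let $\varepsilon/\eta^2\le r\le\rho$. On the shell $\eta^2r\le|A|\le r$, the cost oscillates by at most $Cr^{\alpha-2}$, and $|\nabla\mathcal F|\ge cr^{\alpha-3}$. By (3) and (6), a trajectory in $\mathcal B_{\eta r}$ reaches $\mathcal B_{\eta^2r}$ within time $Cr^{4-\alpha}/k_\Delta$. These times form a geometric series. ∎

### 3.3 Outer bound on the basin

For a base point $A_0$, define $A(z)$, $z\in\mathfrak{sl}(3)$, by $\psi_{A(z)}=\psi_{A_0}\circ\psi_{\varepsilon z}$. The cost at pixel scale is

$$Z(z)=\varepsilon^{1-\alpha}\mathcal F(A(z)),\qquad\bar Z=\mathbb EZ .$$

Along a curve on which $\nabla Z$ is small, many points are almost critical and share almost the same value. Each such point has eight free coordinates and must meet nine conditions. The next two lemmas turn this count into a bound for all curves at once.

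**Lemma 4.** *Let $\alpha<2$, and fix $n,D\ge1$. Let $\varepsilon^{1/2}\le|A_0|\le3r_0$. Let $z_0=0,z_1,\dots,z_n$ have norms at most $D$ and mutual distances at least $1$, and put*

$$\Xi=\big(Z(z_j)-Z(0),\ \nabla Z(z_j)\big)_{j=1}^n\in\mathbb R^{9n}.$$

*Then $\sup_y\mathbb P(|\Xi-y|\le\rho)\le C_{n,D}\,\rho^{9n}$ for all $\rho\ge\varepsilon^{1/4}$ and large $N$, uniformly in $A_0$ and the $z_j$.*

*Proof.* *Step 1: conditional independence.* Tile the plane by square cells of side $\varepsilon$ with corners $u_i$. To cell $i$ attach three discs of radius $C_1\varepsilon$, centred at $\psi_{A_0}^{-1}u_i$, $u_i$ and $\psi_{A_0}u_i$, where $C_1=C_1(D)$ is large.

These discs are disjoint unless $|d_{A_0}(u_i)|\le C\varepsilon$. By Lemma 1, this excludes a vanishing fraction of the cells in $\mathcal X$. Each triple of discs meets a bounded number of other triples. We can therefore select at least $c\varepsilon^{-2}$ cells such that all their discs are disjoint and their middle discs lie in $\mathcal X$.

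For a selected cell, let $W_i$ be the noise of the finest layer in the cell, and $W_i^*$ that in its third disc. Let $\mathcal G_0$ be generated by all remaining noise, including the coarser layers. Let $\mathcal G_1$ be generated by $\mathcal G_0$ and all the $W_i^*$.

For $|z|\le D$, the integrand of $Z(z)$ involves $W_i$ only near $u_i$ or near $\psi_{A_0}^{-1}u_i$. Near $u_i$, the finest layer of the warped image is generated by $W_i^*$. All other noise entering at these two places is $\mathcal G_0$-measurable. Expanding the square gives

$$\Xi=\Xi'+\sum_iX_i,\qquad X_i=B_i+L_i .$$

Here $\Xi'$ is $\mathcal G_1$-measurable, $B_i$ is a deterministic bilinear function of $(W_i,W_i^*)$, and $L_i$ depends only on $W_i$ and $\mathcal G_0$. The $X_i$ are independent given $\mathcal G_1$.

Since $h<0$, the field $\varepsilon^{-h}\mathring I(\varepsilon\,\cdot)$ and its gradient have bounded moments. Each $X_i$ is $\varepsilon^{-1}$ times an integral of products of such rescaled fields over an area $O(\varepsilon^2)$. Hence $\mathbb E|X_i|^p\le C_p\varepsilon^p$ for all $p$.

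*Step 2: nondegeneracy.* The matrices $\Sigma_i=\mathrm{Cov}(X_i\mid\mathcal G_1)$ are independent given $\mathcal G_0$. The conditional covariance of $B_i$ with $L_i$ is linear in the centred noise $W_i^*$, so

$$\mathbb E[\Sigma_i\mid\mathcal G_0]\succeq\mathbb E\,B_iB_i^\top .$$

Take a unit vector $t=(b_j,a_j)_{j=1}^n$, with $b_j\in\mathbb R$ and $a_j\in\mathfrak{sl}(3)$. Put $a_0=0$, $b_0=-\sum_{j\ge1}b_j$ and $M=D\psi_{A_0}(u)$. Linearising the warp about $u_i$ gives $\mathbb E(t\cdot B_i)^2=\varepsilon^2(V(u_i)+O(\varepsilon))$, where

$$V(u)=\frac{w(u)^2}{4\pi^2|\det M|}\int|\hat\theta(\omega)|^2\,|\hat\theta(M^{-\top}\omega)|^2\,\Big|\sum_{j=0}^n\big(b_j+\mathrm i\,\omega\cdot v_{a_j}(u)\big)e^{\mathrm i\omega\cdot v_{z_j}(u)}\Big|^2d\omega .$$

For almost every $u$, the vectors $v_{z_j}(u)$ are distinct, and $v_{a_j}(u)\ne0$ whenever $a_j\neq0$. The three factors in the integrand are then nonzero real-analytic functions of $\omega$, so $V(u)>0$.

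The function $V$ is jointly continuous in $u$ and the parameters $(t,A_0,z_j)$. These range over a compact set if all $|A_0|\le3r_0$ are allowed. Consequently the area of $\{V\le a\}$ tends to zero with $a$, uniformly in the parameters. Otherwise a limiting parameter would give a zero set of positive area. At least half the selected cells thus have $V(u_i)\ge c$, and

$$\sum_i\mathbb E[\Sigma_i\mid\mathcal G_0]\succeq cI_{9n}.$$

*Step 3: anti-concentration.* By the Marcinkiewicz–Zygmund inequality, $\sum_i(\Sigma_i-\mathbb E[\Sigma_i\mid\mathcal G_0])$ has $L^p$ norm $O(\varepsilon)$ for every $p$. By the triangle inequality, so does $\sum_i\mathbb E[|X_i|^3\mid\mathcal G_1]$. Outside an event whose probability is smaller than any power of $\varepsilon$,

$$\sum_i\Sigma_i\succeq cI_{9n},\qquad\sum_i\mathbb E[|X_i|^3\mid\mathcal G_1]\le\varepsilon^{1/2}.$$

The conditional characteristic function of $X_i$ satisfies

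$$|\varphi_i(t)|^2\le1-t^\top\Sigma_it+\tfrac43|t|^3\,\mathbb E[|X_i|^3\mid\mathcal G_1].$$

Hence $\prod_i|\varphi_i(t)|\le e^{-c|t|^2}$ for $|t|\le\varepsilon^{-1/4}$. Apply (T1) conditionally. The exceptional probability is $O(\rho^{9n})$. ∎

**Lemma 5.** *Let $\alpha<2$ and $0<\delta<1/4$. With high probability, every rectifiable curve $\Gamma$ in $\{2\varepsilon^{1/2}\le|A|\le2r_0\}$ of diameter at least $C_\delta\varepsilon$ satisfies*

$$\int_\Gamma|\nabla\mathcal F|\,|dA|\ge c_\delta\,\varepsilon^{\alpha-2+\delta}\operatorname{diam}\Gamma .$$

*Proof.* Put $\eta=\varepsilon^\delta$, $M=\eta^{-1/50}$, $n=\lceil22/\delta\rceil$ and $D=2n+3$. Choose $O(N^8)$ base points so that each point of the region has $|z|\le1$ for one of them. By (4), with high probability $|\nabla\tilde Z|$ and $|\nabla^2\tilde Z|$ are at most $M$ on $|z|\le D$, for all base points. We work on this event.

Suppose that a curve in $|z|\le D$ joins $|z|\le1$ to $|z|=D$ and has $\int|\nabla Z|\,|dz|\le\eta$. For $j=1,\dots,n$, it contains a point $z_j$ with

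$$2j\le|z_j|\le2j+\tfrac12,\qquad|\nabla Z(z_j)|\le2\eta .$$

Along the curve, $Z-\tilde Z(0)$ stays within $2\eta$ of some level $y\in\eta\mathbb Z$. Since $|\bar Z|\le CN$, at most $N^2$ levels are possible. The points $z_j$ belong to the deterministic set

$$T_y=\{|z|\le D:\ |\bar Z(z)-y|+|\nabla\bar Z(z)|\le CM\}.$$

The mean $\bar Z$ can be very steep near homographies that fix a line, so we discretise $T_y$ by means of (T2). All derivatives of $\bar Z$ are $O(N)$. Cover $|z|\le D$ by $O(M^8)$ cubes of side $1/M$. On each cube, a Taylor polynomial $P$ of degree depending only on $\delta$ approximates $\bar Z$ in $C^1$ to within $\eta$.

The set of jets $(z,P(z),\nabla P(z))$ is semialgebraic of dimension $8$, and its part over $T_y$ lies in a ball of radius $CM$. By (T2), there is a deterministic set $T'_y\subset T_y$ of at most $CM^{16}\eta^{-8}$ points whose jets $(z,\bar Z,\nabla\bar Z)$ approximate all those of $T_y$ to within $C\eta$.

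Replace each $z_j$ by such a representative $z_j'$. The points $0,z_1',\dots,z_n'$ are at least $1$ apart, and

$$|Z(z_j')-Z(0)+\bar Z(0)-y|+|\nabla Z(z_j')|\le CM\eta,\qquad j=1,\dots,n .$$

Apply Lemma 4 and sum over base points, levels and $n$-tuples. The probability that such a configuration exists is at most

$$CN^{10}(M^{16}\eta^{-8})^n(M\eta)^{9n}=CN^{10}\eta^{n/2}\le C/N .$$

Thus, with high probability, $\int|\nabla\mathcal F|\,|dA|\ge c\,\varepsilon^{\alpha-1}\eta$ on every arc whose endpoints are at least $C_\delta\varepsilon$ apart. The curve $\Gamma$ contains $\lfloor\operatorname{diam}\Gamma/(C_\delta\varepsilon)\rfloor$ non-overlapping arcs of this kind. ∎

**Theorem 2.** *Consider the scene (1) with $1<\alpha<2$, and put $a=(2-\alpha)/(3-\alpha)$. Fix $\mu\ge1$, $0<\delta<a$ and $0<r_1<r_0$. With high probability, the following statements hold simultaneously for all gradient-like trajectories.*

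*(i) If $E(0)\in\mathcal B_{N^{-a-\delta}}$, then $E(t)\to I_3$.*

*(ii) If $E(0)\notin\mathcal B_r$, where $r=N^{-a+\delta}$, then $E(t)$ never enters $\mathcal B_{r/2}$.*

*(iii) If $r_1\le|A(0)|\le r_0$, then $|A(t)-A(0)|\le N^\delta\varepsilon$ for all $t\ge0$.*

*Proof.* Since $N^{-a-\delta}=o(r_N)$, statement (i) follows from Theorem 1.

For (ii), note that $a<1/2$, so Lemma 5 applies in the shell $r/2\le|A|\le r$. Use it with $\delta'=\min(\delta,1/5)$. By (3), a trajectory that crosses the shell lowers the cost by at least $(c/\mu)\,r\varepsilon^{\alpha-2+\delta'}$ during the crossing.

By Lemma 2(b) and (5), with high probability the cost oscillates on the shell by at most $Cr^{\alpha-2}$. The ratio of the required decrease to this oscillation is at least

$$(c/\mu)\,r^{3-\alpha}\varepsilon^{\alpha-2+\delta'}=(c/\mu)\,N^{(3-\alpha)\delta-\delta'}\longrightarrow\infty .$$

Hence no crossing exists.

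For (iii), let $\ell=N^\delta\varepsilon$. By the time a trajectory first reaches distance $\ell$ from its start, its cost has fallen by at least $(c/\mu)\ell\varepsilon^{\alpha-2+\delta'}$, for any fixed small $\delta'>0$. By Lemma 2(c) and (5), with high probability the available decrease is at most $C\ell^{\alpha-2+\beta}\log N$. The ratio is at least

$$\frac{c}{\mu\log N}\,N^{(2-\alpha)\delta-\delta'-(1-\beta)} .$$

This tends to infinity when $\delta'$ and $1-\beta$ are small enough. ∎

**Remark 1.** The event in Lemma 5 concerns the scene alone. Statements (ii) and (iii) therefore remain true when the initial estimate and the gain are chosen with full knowledge of the scene and of the true homography. The proof also allows $\mu=N^{o(1)}$.

### 3.4 The nearest false minimum

**Theorem 3.** *Consider the scene (1) with $1<\alpha\le2$. There is a constant $C$ such that, with high probability, $\mathcal B_{Cr_N}$ contains a nonempty open set from which no gradient-like trajectory converges to $I_3$.*

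*Proof.* Take as base point the translation $A_0=\tau e_1e_3^\top$, with $\tau=C_1r_N$. Then $\tau/\varepsilon\ge N^{1/2}$ for large $N$. Put $\lambda_N=\varepsilon^{-2h}\nu_N$, which is $\log N$ for $\alpha=2$ and $\sqrt{\log N}$ otherwise.

Let $n=\lfloor N^\vartheta\rfloor$ with $\vartheta\le1/24$, let $R=n^2$, and let $\Lambda$ be the largest power of two not exceeding $n^6$. We choose $\vartheta$ in Step 2, then a small constant $c_0$ in Step 3, and finally $C_1$.

*Step 1: reduction to fine layers.* Let $Z_f$ be the part of $Z$ formed by the cross terms with both scales at most $\Lambda\varepsilon$. On $|z|\le R$ it has mean zero, since the displacement exceeds the range of these layers.

Each of the other $O(\log^2N)$ terms satisfies $\varepsilon^{1-2h}[P]_2\le2/\Lambda$. By (2), on $|z|\le R$,

$$|\nabla\bar Z|\le CC_1^{\alpha-3}\lambda_N,\qquad|\nabla^2\bar Z|\le C\lambda_NN^{-1/2}.$$

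Lemma 3 now gives $\mathbb E\sup_{|z|\le R}|\nabla^2(Z-Z_f)|\le C\Lambda^{-1}\log^3N$. It also shows that the fluctuation of $p:=\nabla(Z-Z_f)(0)$ has $L^2$ norm $o(\lambda_N)$. If $C_1$ is large in terms of $c_0$, then with high probability

$$Z(z)=\mathrm{const}+p\cdot z+Z_f(z)+o(1)\quad\text{on }|z|\le R,\qquad|p|\le c_0\lambda_N .\tag{7}$$

*Step 2: Gaussian comparison.* Write

$$Z_f(z)=-\frac1\varepsilon\int_{\mathcal X}J\Big(\frac u\varepsilon\Big)\,J\Big(\frac{u+\tau e_1}\varepsilon+e_z(u)\Big)\,w\,du,\qquad e_z=v_z+O(\varepsilon R^2).$$

The field $J$ has range $\Lambda$ and covariance $K_\Lambda=\sum_\sigma\sigma^{2h}\kappa(\cdot/\sigma)$, where $\sigma=1,2,4,\dots,\Lambda$.

Put $y=(u-u')/\varepsilon$. The expectation of the four factors at $(u,z)$ and $(u',z')$ equals

$$K_\Lambda(y)\,K_\Lambda\big(y+e_z(u)-e_{z'}(u')\big).$$

Indeed, for $|y|\le4\Lambda$ the unshifted pair is independent of the shifted pair. Otherwise the leftmost factor is independent of the other three, and both expressions vanish. Integration gives

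$$\mathrm{Cov}(Z_f(z),Z_f(z'))=\int_{\mathcal X}(K_\Lambda*K_\Lambda)(v_{z-z'}(u))\,w^2du+O(\Lambda^C\varepsilon).$$

Let $G$ be the centred stationary Gaussian field whose covariance is this integral.

Cut $\mathcal X$ into horizontal strips of height $\varepsilon^{1/2}$, separated by gaps of height $5\Lambda\varepsilon$. The strips contribute independently to $Z_f$. The integrand is centred, has $L^4$ norm $O(\log^2N)$, and at each point is independent of its values outside an area $O(\Lambda^2\varepsilon^2)$.

A region of area $b$ therefore contributes a variable with second moment at most $\Lambda^Cb$ and fourth moment at most $\Lambda^C(b^2+\varepsilon^2b)$. It follows that the contribution of the gaps in $L^2$, and the sum of the third absolute moments over the strips, are both at most $\Lambda^C\varepsilon^{1/4}$.

Delete the gaps, replace the strips one at a time by Gaussian vectors (Lindeberg's method, see [17]), and interpolate between the two Gaussian covariances. This gives

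$$|\mathbb E\Phi(Z_f)-\mathbb E\Phi(G)|\le\Lambda^C\varepsilon^{1/4}\tag{8}$$

whenever $\Phi$ depends on at most $\Lambda$ values in $|z|\le R$ and its partial derivatives up to order three are bounded by $\Lambda$. The exponent $C$ is absolute. Fix $\vartheta$ so that the right-hand side tends to zero.

*Step 3: wells of the Gaussian field.* Expanding $K_\Lambda*K_\Lambda$ writes $G$ as a sum of independent fields $G_{\sigma\sigma'}$. For $\sigma\le\sigma'$, their derivatives of order $q$ have variance at most $C_q(\sigma\sigma')^{2h}\sigma^2\sigma'^{-2q}$, and the case $\sigma>\sigma'$ is symmetric.

Any partial sum therefore has a gradient of $L^2$ norm $o(\lambda_N)$. By Sobolev embedding, the supremum of its Hessian on a unit ball has bounded expectation.

Let $L=n^{\vartheta'}$ with $\vartheta'<1/2$ small, and put

$$G'=\sum_{\sigma\le L}G_{\sigma\sigma},\qquad G''=G-G',\qquad S=\sum_{\sigma\le L}\sigma^{4h}.$$

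The field $G_{\sigma\sigma}$ is the integral of $\sigma^{2h}w(u)\kappa((v_z(u)-y)/\sigma)$ against Gaussian white noise in $(u,y)\in\mathcal X\times\mathbb R^2$.

Shift that noise by $\sigma^{-2h-2}v_b(u)\cdot y$, truncated to $|y|\le C\sigma$. On $|z|\le1$, this adds the linear function $(\int\kappa)\int_{\mathcal X}v_b\cdot v_z\,w\,du$. The shift has squared norm at most $C\sigma^{-4h}|b|^2$, and every linear function arises in this way. Sharing a slope $p'$ among the layers in proportion to $\sigma^{4h}$ costs a squared norm of at most $C|p'|^2/S$.

Similarly, a truncated shift $|y|^2$ in the layer $\sigma=1$ adds a constant and a positive multiple of the positive definite form $\int_{\mathcal X}|v_z|^2w\,du$.

The symmetric event $\sup_{|z|\le1}|G'(z)-G'(0)|\le C\sqrt S$ has probability at least $1/2$. Put $b_N=(\log N)^{1/4}$. By (T3),

$$\mathbb P\Big(\min_{|y|=1}\big(G'(y)-G'(0)+p'\cdot y\big)\ge b_N+5\Big)\ge\tfrac12e^{-C(|p'|^2/S+S+b_N^2)} .\tag{9}$$

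Here $S$ is of order $\log L$ for $\alpha=2$ and of order one otherwise. Choose $\vartheta'$ and then $c_0$ so small that the right-hand side of (9) is at least $n^{-1/2}$ for $|p'|\le2c_0\lambda_N$ and large $N$.

Let $z_i=iC_2Le_1e_3^\top$ for $i=1,\dots,n$. For large $C_2$, the restrictions of $G'$ to the unit balls about these points are independent. With high probability, at least half of the points have $|\nabla G''(z_i)|\le c_0\lambda_N$ and have $|\nabla^2G''|\le b_N$ on their ball.

Let $\mathcal P$ be a $1$-net of $\{|p|\le c_0\lambda_N\}$, and $\mathcal Y$ a $(\log N)^{-3}$-net of the unit sphere, both of polylogarithmic size. Define

$$\mathcal W(f)=\min_{p\in\mathcal P}\ \max_{i\le n}\ \min_{y\in\mathcal Y}\big(f(z_i+y)-f(z_i)+p\cdot y\big).$$

Conditioning on $G''$ and using (9) with $p'=p+\nabla G''(z_i)$ gives

$$\mathbb P(\mathcal W(G)<5)\le o(1)+|\mathcal P|\,(1-n^{-1/2})^{n/2}\longrightarrow0 .$$

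*Step 4: conclusion.* Replace the maxima and minima in $\mathcal W$ by log-sum-exp approximations with parameter $C\log N$. This changes $\mathcal W$ by at most $1/2$. After composing with a smooth step function, (8) shows that $\mathcal W(Z_f)\ge3$ with high probability.

By (4) and Step 1, $|\nabla Z|\le\log^2N$ on $|z|\le R$ with high probability. Together with (7), this gives an index $i$ such that

$$\min_{|y|=1}Z(z_i+y)\ge Z(z_i)+1 .$$

A trajectory with nonincreasing cost cannot leave the open set $\{|z-z_i|<1,\ Z(z)<Z(z_i)+1\}$. This set lies in $\mathcal B_{2\tau}\setminus\mathcal B_{\tau/2}$. ∎

## 4 Discussion of the results

The table expresses the bounds in pixels. The inner radius is that of the largest ball about $I_3$ from which all trajectories converge. Its orders hold with probability at least $1-\delta$ for large $N$, with constants depending on $\delta$. The outer radius is that of the smallest ball containing every convergent initial error.

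| Spectral exponent | Inner radius | Outer radius |
|---|---|---|
| $2<\alpha<3$ | at least $cN$ | at least $cN$ |
| $\alpha=2$ | order $N/\log N$ | not determined |
| $1<\alpha<2$ | order $(N/\sqrt{\log N})^{1/(3-\alpha)}$ | $N^{1/(3-\alpha)+o(1)}$ |

For $\alpha=1.8$, for example, the basin has radius $N^{5/6+o(1)}$ pixels. This is far larger than the finest wavelength in the image, but it is a vanishing fraction of the field of view.

The results are asymptotic, and no constants have been computed. As in [5], the measured image is an exact warp of the reference, so $N$ describes the finest detail of the scene and sensor sampling is not modelled.

The outer bound concerns continuous gradient-like descent of the unsmoothed cost. It does not cover image pyramids, large discrete steps, injected noise, or the velocity-estimating observer of [5]. At $\alpha=2$, it remains open whether a typical initial error beyond the inner radius converges.

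## 5 Conclusion

This paper has quantified the local convergence of gradient-like direct homography observers on the random scenes (1). For $1<\alpha<2$, the whole basin of attraction is determined up to a factor $N^{o(1)}$, and no gain of bounded condition number changes its exponent. At $\alpha=2$, convergence is guaranteed up to a distance of order $N/\log N$ pixels and no further. For $2<\alpha<3$, it is guaranteed over a fixed fraction of the image.
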